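# Heaviest Cells Suffice: A Simple Fully-Scalable MPC Algorithm for k-center with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the k-center problem with z outliers (the $(k,z)$-center problem) in constant-dimensional Euclidean space, in the Massively Parallel Computation (MPC) model with local space $\Theta(n^\delta)$. Wu et al. (2025) gave a randomized $O(\log\log n)$-round $O(\log^* n)$-approximation that opens $k(1+o(1))+k\widetilde O(\log n)/\epsilon$ centers and discards at most $(1+\epsilon)z$ points. We give a short proof of their theorem. In a grid of the right width, each optimal cluster meets at most $2^d$ cells, so the $2^dk$ most populated cells miss at most $z$ points. Opening one center in each of these cells gives a deterministic $O(1)$-approximation in $O(1)$ rounds. The proof relies only on sorting, prefix sums and broadcasting. By shifting the grid, we can also reduce the number of centers to $k(1+o(1))$, at ratio $O(\log^* n)$.

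## Introduction

The k-center problem asks for $k$ balls of the smallest common radius that cover a given set of points. One stray point can determine this radius. For this reason Charikar et al. (2001) introduced the $(k,z)$-center problem, in which $z$ points may be left uncovered.

For large inputs, the problem has been studied in the MPC model. Malkomes et al. (2015) obtained a constant approximation in two rounds. Ceccarello, Pietracaprina, and Pucci (2019) and de Berg, Biabani, and Monemizadeh (2023) obtained better guarantees in doubling metrics. These algorithms gather a summary of the data on one machine, which therefore needs $\Omega(k+z)$ space. A *fully-scalable* algorithm must work with local space $\Theta(n^\delta)$ for any constant $\delta\in(0,1)$, however large $k$ and $z$ are.

Without outliers, Bateni et al. (2021) gave a fully-scalable $O(\log\log\log n)$-approximation in constant dimension, with $k(1+o(1))$ centers and $O(\log\log n)$ rounds. Coy, Czumaj, and Mishra (2023) lowered the ratio to $O(\log^* n)$. Both algorithms repeatedly sample hubs and assign points to them by locality-sensitive hashing. Czumaj et al. (2025) later used grid rounding and geometric hashing to obtain a $(2+\epsilon)$-approximation with $k$ centers in $O(1)$ rounds. These results do not directly handle outliers, since treating each outlier as a cluster costs $z$ more centers.

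Wu et al. (2025) extended the hub-sampling approach to outliers. Their main result is the following, where $\Delta$ is the aspect ratio of the input.

**Theorem 1** (Wu et al. 2025)**.** *Let $d$ and $\delta\in(0,1)$ be constants, and let $\epsilon\in(0,1)$. For the $(k,z)$-center problem on $n$ points in $\mathbb R^d$, there is an $O(\log\log n)$-round MPC algorithm with local space $\Theta(n^\delta)$ and total space $\widetilde O(n^{1+\delta}\log^2\Delta)$ that, with constant probability, finds an $O(\log^* n)$-approximate solution with at most $k(1+o(1))+k\widetilde O(\log n)/\epsilon$ centers and at most $(1+\epsilon)z$ discarded points.*

Their proof is the only one we know of. It uses four nested procedures and fifteen lemmas, which follow the sizes of the optimal clusters and the weights of the surviving points through many rounds of sampling.

### Our Contribution

We prove Theorem 1 by counting the points in the cells of a grid. The algorithm never tries to tell inliers from outliers. The inliers serve only as evidence that *some* $2^dk$ cells hold $n-z$ points, and then the $2^dk$ heaviest cells do too. This gives the following result.

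**Theorem 2.** *Let $d$ and $\delta\in(0,1)$ be constants. For the $(k,z)$-center problem on $n$ points in $\mathbb R^d$, there is a deterministic $O(1)$-round MPC algorithm with local space $\Theta(n^\delta)$ that finds a $4\sqrt d$-approximate solution with at most $2^dk$ centers and at most $z$ discarded points. The total space is*

*(a) $O(n\log\Delta)$, if $\Delta$ is given and $\log\Delta\le n^{O(1)}$;*

*(b) $O(n^{1+\delta})$, with no assumption on $\Delta$.*

Theorem 2 implies Theorem 1. Since $d$ is constant and $\epsilon<1$, the $2^dk=O(k)$ centers are within the allowance $k\widetilde O(\log n)/\epsilon$, and every other bound is met directly. The paper has three parts.

- The core proof is part (a). It consists of one counting lemma, its MPC implementation, and $O(\log\Delta)$ parallel guesses of the radius, as in Coy, Czumaj, and Mishra (2023) and Wu et al. (2025).
- Part (b) replaces the guessing by a short search, so that nothing about $\Delta$ has to be assumed.
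- Corollary 6, which is not needed for Theorem 1, shows that the term $k\widetilde O(\log n)/\epsilon$ can be deleted from that theorem.

The ingredients are classical. Keeping one point per grid cell for k-center goes back at least to Agarwal and Procopiuc (2002). Har-Peled and Mazumdar (2005) use cell counts to find a smallest circle enclosing a given number of points, which is the case of one center. Jin et al. (2017) rank the cells of a shifted grid and keep the best ones for geometric maximum coverage.

The closest earlier use of grids that we know is the dynamic streaming algorithm of de Berg, Biabani, and Monemizadeh (2023). It counts points per cell at every scale and recovers all $O(k/\epsilon^d+z)$ nonempty cells at a suitable scale. Our observation is that Theorem 1 needs only the heaviest $O(k)$ cells, and that sorting finds them without gathering them on one machine.

## Preliminaries

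Let $P\subset\mathbb R^d$ be a set of $n$ points, and let $k\ge1$ and $0\le z\le n$ be integers. Write $d_{\min}$ and $d_{\max}$ for the smallest and largest distances between distinct points of $P$, and let $\Delta=d_{\max}/d_{\min}$. Logarithms are to base 2, and in space bounds $\log\Delta$ is read as at least 1. Hidden constants may depend on $d$ and $\delta$.

For point sets $P'$ and $S$, let $\nu(P',S)=\max_{p\in P'}\min_{c\in S}\|p-c\|$. The optimal radius $r^*$ is the least value of $\nu(P',S)$ over sets $S$ of at most $k$ centers and sets $P'\subseteq P$ of $n-z$ points. A solution is $\alpha$-approximate if its cost $\nu(P',S)$ is at most $\alpha r^*$. Our centers always lie in $P$, and our bounds hold whether or not the optimal centers are required to.

If $n-z\le k$, we open $n-z$ arbitrary points and pay nothing, so assume $n-z>k$. Fix optimal clusters $D_1^*,\dots,D_k^*$, which partition the $n-z$ inliers, and let $\lambda$ be the largest of their diameters. Some cluster has two points, so

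$$\lambda \text{ is the distance between two distinct points of } P,\qquad\text{and}\qquad \lambda\le 2r^*. \tag{1}$$

**Computational Model.** Each machine has $s=\Theta(n^\delta)$ words of memory, and a word holds one number, such as a coordinate. In a round, a machine computes locally and then sends and receives $O(s)$ words. The input and the output are distributed over the machines.

We use the following standard fact (Goodrich 1999; Goodrich, Sitchinava, and Zhang 2011). On $N\le n^{O(1)}$ records of $O(1)$ words each, the following take $O(1)$ deterministic rounds and $O(N+s)$ total space: sorting and ranking, prefix sums under an associative operation, and broadcasting a record.

Two consequences will be used.

- After sorting by a key, we can *aggregate*: every record learns the sum or maximum of a field over the records with its key. This is one segmented prefix sum in each direction.
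- We can place $L\le n^{O(1)}$ copies of $P$ on separate groups of machines, in $O(1)$ rounds and $O(nL)$ space. Spreading the records out and duplicating them locally multiplies the number of copies by any factor up to $\Theta(s)$. We do this $O(1)$ times and then sort by copy number.

**Remark 3.** Wu et al. (2025, Remark 2) also assume that $z\ge k\widetilde O(\log n)/\epsilon$ and that every outlier is far from every inlier. We need neither assumption.

## Algorithm for MPC (k, z)-Center

We first treat a grid of one fixed width, and then choose the width.

### Heaviest-Cells Algorithm

For a width $w>0$, give each point $p=(p_1,\dots,p_d)$ the label

$$g_w(p)=\big(\lfloor p_1/w\rfloor,\dots,\lfloor p_d/w\rfloor\big).$$

The points of $\mathbb R^d$ with a common label form a *cell*, which is a half-open cube of side $w$. The *weight* of a cell is the number of points of $P$ in it.

> **Algorithm 1:** HC$(P,k,z,w)$
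>
> **Input:** An instance $(P,k,z)$ and a width $w>0$.
>
> **Output:** Covered points $P'$ and centers $S$, or "FAIL".
>
> 1. Compute the weight of every nonempty cell.
> 2. Keep the $K=2^dk$ heaviest nonempty cells, breaking ties by label. If there are fewer than $K$, keep them all.
> 3. Let $P'$ be the set of points of $P$ in the kept cells, and let $S$ contain one point of $P$ from each kept cell.
> 4. If $|P'|\ge n-z$, return $(P',S)$. Otherwise return "FAIL".

We say that $w$ is *accepted* if Algorithm 1 does not fail.

**Lemma 4.** *Every $w\ge\lambda$ is accepted. For any accepted $w$, the output has at most $2^dk$ centers, discards at most $z$ points, and satisfies $\nu(P',S)\le\sqrt d\,w$.*

*Proof.* Let $w\ge\lambda$. On each axis, an optimal cluster projects into an interval of length at most $w$. Hence each coordinate of $g_w$ takes at most two consecutive values on the cluster, and the cluster meets at most $2^d$ cells. The $n-z$ inliers therefore lie in at most $2^dk$ cells. The kept cells weigh at least as much in total as these cells, so $|P'|\ge n-z$.

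For any accepted $w$, steps 2–4 give the bounds on centers and discarded points. Each point of $P'$ shares a cell with a center, and a cell has diameter $\sqrt d\,w$. ∎

**Lemma 5.** *Algorithm 1 runs in $O(1)$ rounds with local space $\Theta(n^\delta)$ and total space $O(n)$.*

*Proof.* Sort the points by label and aggregate to obtain the weights. Call the first point with each label its leader. Sort copies of the leaders by decreasing weight, breaking ties by label, and mark the first $K$. The marked leaders form $S$, and the sum of their weights is $|P'|$, which decides step 4. Finally, sort the marks together with the points by label and aggregate, so that each point learns whether it lies in $P'$. ∎

Neither the points of a cell nor the set $S$ ever has to fit on one machine.

### Width-Selection Algorithm

It remains to find an accepted width below $2\lambda$. We try a geometric sequence of widths.

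> **Algorithm 2:** WS$(P,k,z,\Delta)$
>
> **Input:** An instance $(P,k,z)$ and its aspect ratio $\Delta$.
>
> **Output:** Covered points $P'$ and centers $S$.
>
> 1. Take any $x\in P$ and compute $R=\max_{p\in P}\|p-x\|$.
> 2. For $j=0,\dots,L=\lceil\log(2\Delta)\rceil$ in parallel, run HC$(P,k,z,w_j)$ with $w_j=2^jR/\Delta$.
> 3. Return the output for the smallest accepted $w_j$.

*Proof of Theorem 2(a).* By the triangle inequality, $R\le d_{\max}\le 2R$. Together with (1), this gives

$$w_0\le d_{\min}\le\lambda\le d_{\max}\le w_L .$$

So some $w_j$ lies in $[\lambda,2\lambda)$, and it is accepted by Lemma 4. The width chosen in step 3 is thus less than $2\lambda\le4r^*$. By Lemma 4 again, the output has at most $2^dk$ centers, discards at most $z$ points, and costs at most $4\sqrt d\,r^*$.

Steps 1 and 3 need only broadcasts, a maximum and a minimum. Step 2 applies Lemma 5 to $L+1$ copies of $P$. In all, we use $O(1)$ rounds and $O(n\log\Delta)$ total space. ∎

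### Removing the Dependence on the Aspect Ratio

If $\Delta$ is unknown or very large, we read the candidate widths off the coordinates. Searching a short list that approximates all pairwise distances is a standard device, often based on well-separated pairs (Callahan and Kosaraju 1995). A cruder list is enough here.

*Proof of Theorem 2(b).* Sort $P$ along each axis, and call a positive difference between consecutive coordinates a *gap*. Let $W$ be the sorted list of the $O(n\log n)$ numbers $2^j\gamma$, where $\gamma$ is a gap and $0\le j\le\lceil\log(n\sqrt d)\rceil$.

By (1), two points of $P$ differ on some axis by an amount in $[\lambda/\sqrt d,\lambda]$. This amount is a sum of fewer than $n$ gaps, and the largest of them, $\gamma$, satisfies $\gamma\le\lambda\le n\sqrt d\,\gamma$. Hence $W$ has an entry $w^*\in[\lambda,2\lambda)$.

We maintain a contiguous sublist $I$ of $W$ whose first entry is at most $w^*$ and whose last entry is accepted. By Lemma 4, we may start with $I=W$. In one phase, we cut $I$ into at most $b=\lceil n^\delta\rceil$ consecutive pieces of length at most $\lceil |I|/b\rceil$. We run Algorithm 1 on the last entry of every piece in parallel, and replace $I$ by the first piece whose last entry is accepted. Such a piece exists, because the final piece qualifies.

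If we chose the initial piece, the first entry of $I$ is unchanged. Otherwise, the entry just before the chosen piece was not accepted, so it is less than $\lambda\le w^*$. Since $W$ is sorted and contains $w^*$, the next entry is at most $w^*$. In both cases the invariant is preserved.

After $O(1/\delta)$ phases one entry remains. It is accepted and at most $w^*<4r^*$, so Lemma 4 gives the required solution. Building $W$ takes $O(1)$ rounds and $O(n\log n)$ space. By Lemma 5, each phase takes $O(1)$ rounds and $O(nb)=O(n^{1+\delta})$ space. ∎

This completes the proof of Theorem 2, and hence of Theorem 1.

### Reducing the Number of Centers

The factor $2^d$ comes from clusters that straddle cell boundaries. The shifting technique of Hochbaum and Maass (1985) makes such clusters rare. For k-center without outliers, shifted partitions are used in a similar way by Czumaj et al. (2025) and Filtser et al. (2025).

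**Corollary 6.** *For every integer $1\le t\le n$, Theorem 2 holds with at most $(1+1/t)^dk$ centers, ratio $4t\sqrt d$, and $t^d$ times the total space. In particular, $t=\log^* n$ gives a deterministic $O(1)$-round $O(\log^* n)$-approximation with $k(1+o(1))$ centers, at most $z$ discarded points, and total space $\widetilde O(n^{1+\delta})$.*

*Proof.* For each $v\in\{0,\dots,t-1\}^d$ in parallel, run Algorithm 1 with $K=\lfloor(1+1/t)^dk\rfloor$ and with the labels $\lfloor (g_w(p)+v)/t\rfloor$, rounded in each coordinate. Accept $w$ if some run succeeds, and return the output of the first such run. The cells now have side $tw$, so the cost is at most $t\sqrt d\,w$.

Let $w\ge\lambda$. On an optimal cluster, the $i$-th coordinate of $g_w$ takes values in some set $\{a,a+1\}$. The new label separates these two values only if $t$ divides $a+1+v_i$, which holds for exactly one choice of $v_i$. For uniformly random $v$ the coordinates $v_i$ are independent, so the cluster meets at most $(1+1/t)^d$ cells in expectation.

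Summing over the clusters, some $v$ places all the inliers in at most $K$ cells, and the run for this $v$ succeeds. Thus every $w\ge\lambda$ is still accepted, and both ways of selecting the width apply unchanged. ∎

## Conclusion

The theorem of Wu et al. (2025) follows from the fact that the $2^dk$ heaviest cells of a suitable grid contain all but at most $z$ points. The resulting algorithm is deterministic, achieves a constant ratio in a constant number of rounds, and needs no assumption on the outliers. Like theirs, it may open more than $k$ centers and is designed for constant dimension.

## References

Agarwal, P. K.; and Procopiuc, C. M. 2002. Exact and approximation algorithms for clustering. *Algorithmica*, 33(2): 201–226.

Bateni, M.; Esfandiari, H.; Fischer, M.; and Mirrokni, V. S. 2021. Extreme k-center clustering. In *Proc. 35th AAAI Conference on Artificial Intelligence*, 3941–3949.

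Callahan, P. B.; and Kosaraju, S. R. 1995. A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields. *J. ACM*, 42(1): 67–90.

Ceccarello, M.; Pietracaprina, A.; and Pucci, G. 2019. Solving k-center clustering (with outliers) in MapReduce and streaming, almost as accurately as sequentially. *Proc. VLDB Endow.*, 12(7): 766–778.

Charikar, M.; Khuller, S.; Mount, D. M.; and Narasimhan, G. 2001. Algorithms for facility location problems with outliers. In *Proc. 12th ACM-SIAM Symposium on Discrete Algorithms*, 642–651.

Coy, S.; Czumaj, A.; and Mishra, G. 2023. On parallel k-center clustering. In *Proc. 35th ACM Symposium on Parallelism in Algorithms and Architectures*, 65–75. Full version: arXiv:2304.05883.

Czumaj, A.; Gao, G.; Ghaffari, M.; and Jiang, S. H.-C. 2025. Fully scalable MPC algorithms for Euclidean k-center. In *Proc. 52nd International Colloquium on Automata, Languages, and Programming*, Article 64. arXiv:2504.16382.

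de Berg, M.; Biabani, L.; and Monemizadeh, M. 2023. k-center clustering with outliers in the MPC and streaming model. In *Proc. 37th IEEE International Parallel and Distributed Processing Symposium*, 853–863. Full version: arXiv:2302.12811.

Filtser, A.; Jiang, S. H.-C.; Li, Y.; Naredla, A. M.; Psarros, I.; Yang, Q.; and Zhang, Q. 2025. Faster approximation algorithms for k-center via data reduction. arXiv:2502.05888.

Goodrich, M. T. 1999. Communication-efficient parallel sorting. *SIAM J. Comput.*, 29(2): 416–432.

Goodrich, M. T.; Sitchinava, N.; and Zhang, Q. 2011. Sorting, searching, and simulation in the MapReduce framework. In *Proc. 22nd International Symposium on Algorithms and Computation*, 374–383.

Har-Peled, S.; and Mazumdar, S. 2005. Fast algorithms for computing the smallest k-enclosing circle. *Algorithmica*, 41: 147–157.

Hochbaum, D. S.; and Maass, W. 1985. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 32(1): 130–136.

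Jin, K.; Li, J.; Wang, H.; Zhang, B.; and Zhang, N. 2017. Linear time approximation schemes for geometric maximum coverage. arXiv:1702.01836.

Malkomes, G.; Kusner, M. J.; Chen, W.; Weinberger, K. Q.; and Moseley, B. 2015. Fast distributed k-center clustering with outliers on massive data. In *Advances in Neural Information Processing Systems*, 1063–1071.

Wu, D.; Feng, Q.; Huang, J.; Xu, J.; Huang, Z.; and Wang, J. 2025. Fully-scalable massively parallel algorithm for k-center with outliers. In *Proc. 39th AAAI Conference on Artificial Intelligence*.
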